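\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{assump}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\Err}{\mathscr{E}}
\newcommand{\Ball}{\mathscr{B}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title[Sampled stochastic systems without contractivity]{Sharp uniform-in-time fluctuation bounds for a sampled stochastic system without contractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

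\begin{abstract}
We consider a nonlinear system in $\BR^n$ whose feedback is sampled with period $\delta$ and which is driven by white noise of size $\eps$. Dhama and Spiliopoulos proved a uniform-in-time central limit theorem ({\sc clt}) for such systems with a globally contractive drift. We assume instead local regularity, a bounded noise coefficient and a confinement condition at infinity. If a linearly stable equilibrium attracts every closed-loop trajectory, the rescaled fluctuations about the noise-free sampled path are within $O(\eps+\delta)$ of a Gaussian process, in every $L^p$ and uniformly in time. This order is optimal. For nondegenerate noise we show that the uniform {\sc clt} holds in $L^p$ if and only if the limiting trajectory converges to a linearly stable equilibrium and the stationary mass away from that equilibrium is $o(\eps^p)$. When there are finitely many Freidlin--Wentzell classes, their energies decide this condition, except in the case of a tie. In dimension one, for $\delta=O(\eps)$, we make the condition explicit, ties included. In a double-well example the uniform {\sc clt} has a sharp threshold at $\delta$ of order $\eps^2\log(1/\eps)$, and it fails when sampling is faster.
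\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the stochastic differential equation ({\sc sde})
\begin{equation}\label{E:SDE}
dX_t^{\eps,\delta}=F\big(X_t^{\eps,\delta},X_{\pi_\delta(t)}^{\eps,\delta}\big)\,dt+\eps\sigma(X_t^{\eps,\delta})\,dW_t,\qquad X_0^{\eps,\delta}=x_0\in\BR^n,
\end{equation}
on the whole half-line $t\ge0$, where $\pi_\delta(t)\triangleq\delta\lfloor t/\delta\rfloor$ and $\eps,\delta$ are small. It describes a noisy plant whose controller reads the state every $\delta$ units of time and holds its output between readings. The basic example is $F(x,y)=f(x)+\kappa(y)$, with plant $f$ and feedback law $\kappa$. On bounded time intervals, $X^{\eps,\delta}_t$ follows the solution $x_t$ of the closed-loop equation $\dot x=b(x)\triangleq F(x,x)$. We ask when its Gaussian approximation remains valid for all times.

Dhama and Spiliopoulos \cite[Theorem 2.6]{DS} gave a first answer. They take $n=1$, bounded $\kappa$ and $\sigma$, and assume
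\begin{equation}\label{E:contr}
(x-y)(f(x)-f(y))\le-\lambda|x-y|^2,\qquad \mathrm{Lip}(\kappa)<\lambda/2 .
\end{equation}
They also state analogous conditions in higher dimensions. When $\delta/\eps\to\cc\in[0,\infty)$, their theorem compares $Z^{\eps,\delta}_t\triangleq(X^{\eps,\delta}_t-x_t)/\eps$ with a Gaussian process $Z_t$, and its bound reads
\begin{equation}\label{E:DS}
\sup_{t\ge0}\|Z_t^{\eps,\delta}-Z_t\|_p\le C\big(\sqrt\eps+|\delta/\eps-\cc|\big).
\end{equation}
They point out in \cite[Remark 2.3]{DS} that they were unable to relax \eqref{E:contr}, although their simulations suggest that it is not needed.

We remove \eqref{E:contr}, find the optimal rate and, for nondegenerate noise, determine when the theorem is true. Throughout, the coefficients are locally regular, $\sigma$ is bounded and $F$ is confining at infinity (Assumptions \ref{A:reg} and \ref{A:conf}). The results are as follows.
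\begin{enumerate}
\item If a linearly stable equilibrium attracts all closed-loop trajectories, then \eqref{E:DS} holds with $\eps$ in place of $\sqrt\eps$, in any dimension and for possibly degenerate noise. The underlying estimate needs no relation between $\eps$ and $\delta$, and its order is optimal (Theorem \ref{T:global} and Proposition \ref{P:sharp}).
\item For nondegenerate noise, the uniform-in-time {\sc clt} holds in $L^p$ if and only if $x_t$ converges to a linearly stable equilibrium $x_*$ and the stationary mass away from $x_*$ is $o(\eps^p)$ (Theorem \ref{T:iff}).
\item Suppose in addition that there are finitely many Freidlin--Wentzell classes. The optimal rate holds if $x_*$ is the only class of least energy. Even the uniform law of large numbers ({\sc lln}) fails if another class has lower energy (Theorem \ref{T:FW}).
\item For $n=1$, nondegenerate noise and $\delta=O(\eps)$, the condition in (2) becomes an explicit integral test (Theorem \ref{T:scalar}). The test involves a correction of order $\delta$ to the potential, through which sampling can select one of two equally deep wells.
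\end{enumerate}
The last effect has a surprising consequence. In the double-well system of Corollary \ref{C:well}, started at $x_0>0$, the uniform {\sc clt} holds in every $L^p$ for $\delta=\eps$, while the uniform {\sc lln} fails for $\delta=\eps^2$.

There are two main difficulties. First, with several attractors the process does leave the basin of $x_*$, after an exponentially long time. We deal with this by comparing its law at all times with the stationary law, and by running the linear analysis only over the recent past. Second, the stationary law is not explicit, and large deviation estimates cannot decide whether a mass is $o(\eps^p)$ when there is a tie. In dimension one we construct two corrections of the state which agree with it at the sampling times and obey pointwise drift inequalities. For $\delta=O(\eps)$ they give the weights of the dominant wells up to bounded factors.

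On finite horizons, the interaction of sampling and noise was analysed by Dhama and Pahlajani \cite{DP20,DP23}, who identified the additional drift in $Z$. Jump noise and random sampling are treated in \cite{Dha22,IK}, again on finite horizons. Without sampling, the finite-time linearization error $O(\eps^2)$ is classical \cite[Chapter 2]{FW}. Barrera and Jara \cite{BJ} study long-time Gaussian behavior for a single attractor under a coercivity condition. Wang and Wu \cite{WW} find the long-time limits of the expansion coefficients in a double well, with time-dependent remainder bounds. Dhama \cite{Dha26} proves a uniform-in-time {\sc clt} for slow-fast systems, under a contractivity condition. A first-order shift of activation energies by a small constant delay was computed perturbatively in \cite{SBCD}. We know of no earlier uniform-in-time {\sc clt} for \eqref{E:SDE} without contractivity.

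Several of our tools are borrowed. Lyapunov terms that vanish at the sampling times come from sampled-data control \cite{Fri,Seu}. The singular coupling in Lemma \ref{L:couple} follows Wang \cite{Wang}, and the necessity of linear stability is an argument of Datko type \cite{Dat}. Theorem \ref{T:FW} adapts the theory of \cite[Chapter 6]{FW} to the sampled process, using the balance of fluxes across cuts as in Puhalskii \cite{Puh}.

Section \ref{S:results} contains the assumptions, the main results, an application and examples. The four theorems are proved in Sections \ref{S:global} to \ref{S:scalar}. Section \ref{S:support} proves the a priori estimates and the optimality of the rate.

\subsection*{Notation and conventions}
We write $X=X^{\eps,\delta}$ and $\pi=\pi_\delta$. The norm of $L^p(\Omega)$, $1\le p<\infty$, is $\|\cdot\|_p$. The symbols $\BP_y$ and $\BP_\mu$ indicate the initial point or law, which is $x_0$ by default. Positive constants $c,C$ may change between occurrences. They may depend on the coefficients, on $x_0$ and on fixed parameters such as $p$, but never on $t,\eps,\delta$. We write $u\asymp v$ for $cv\le u\le Cv$, and $\ee$ for any bound of the form $Ce^{-c/\eps^2}$. All estimates are for small $\eps,\delta$, meaning $\eps\le\eps_0$ and $\delta\le\delta_0$, with no relation between the two unless one is stated. Thus $\ee$ absorbs powers of $1/\eps$ and factors $e^{C\delta^2/\eps^2}$.

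\section{Problem Statement, Main Results and Application}\label{S:results}
\subsection{Problem Statement and Assumptions}
In \eqref{E:SDE}, $W$ is a $d$-dimensional Brownian motion, $F:\BR^n\times\BR^n\to\BR^n$ and $\sigma:\BR^n\to\BR^{n\times d}$. With $D_1,D_2$ denoting the derivatives in the two arguments of $F$, put
\[
b(x)\triangleq F(x,x),\qquad A(x)\triangleq D_1F(x,x),\qquad B(x)\triangleq D_2F(x,x),\qquad a\triangleq\sigma\sigma^\top .
\]
Then $Db=A+B$. The next two assumptions are in force throughout the paper.

\begin{assump}\label{A:reg}
The map $F$ is differentiable with a locally Lipschitz derivative. The map $\sigma$ is bounded and locally Lipschitz.
\end{assump}

\begin{assump}\label{A:conf}
There are $\alpha>\alpha'\ge0$ and $\beta,L\ge0$ such that
\[
\langle x,F(x,y)\rangle\le\beta-\alpha|x|^2+\alpha'|y|^2+L|x-y|^2,\qquad x,y\in\BR^n.
\]
If $L>0$, we also require $|F(x,y)|\le C(1+|x|+|y|)$.
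\end{assump}

The third assumption is used only where it is named.

\begin{assump}\label{A:ell}
The matrix $a(x)$ is positive definite for every $x$.
\end{assump}

\begin{remark}
The case $L=0$ covers $F=f(x)+g(x)\kappa(y)$ with $g,\kappa$ bounded and $\langle x,f(x)\rangle\le C-c|x|^2$, without any growth bound on $f$. The case $L>0$ covers every globally Lipschitz $F$ with $\langle x,b(x)\rangle\le C-c|x|^2$. It therefore allows an unstable plant that is stabilized by an unbounded feedback.
\end{remark}

Solving on one sampling interval after another gives a unique global strong solution of \eqref{E:SDE}. It has the Markov property at the times $k\delta$. Let $x^\delta_t$ be the solution for $\eps=0$, let $\phi_t$ be the flow of $b$, and let $x_t=\phi_t(x_0)$. The first-order terms are given by
\begin{equation}\label{E:lin}
dG_t=Db(x_t)G_t\,dt+\sigma(x_t)\,dW_t,\qquad
\dot\ell_t=Db(x_t)\ell_t-\tfrac12B(x_t)b(x_t),\qquad G_0=\ell_0=0 .
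\end{equation}
The quantity to be estimated is
\[
\Err_p\triangleq\sup_{t\ge0}\big\|X_t-x^\delta_t-\eps G_t\big\|_p .
\]
Given $\delta=\delta_\eps\to0$, we say that the \emph{uniform {\sc clt} holds in $L^p$} if $\Err_p=o(\eps)$ as $\eps\searrow0$. We say that the \emph{uniform {\sc lln} holds} if $\sup_t\|X_t-x_t\|_1\to0$.

Regimes 1 and 2 of \cite{DS} are the cases $\delta/\eps\to\cc=0$ and $\delta/\eps\to\cc\in(0,\infty)$. The limit process there is $Z=G+\cc\ell$, and
\begin{equation}\label{E:decomp}
Z^{\eps,\delta}_t-Z_t=\frac{X_t-x_t^\delta-\eps G_t}{\eps}+\frac{x^\delta_t-x_t-\delta\ell_t}{\eps}+\Big(\frac\delta\eps-\cc\Big)\ell_t .
\end{equation}
The following condition concerns only the trajectory issued from $x_0$:
\begin{equation}\tag{S}\label{E:S}
x_t\to x_*\ \text{ as }t\to\infty,\quad\text{and all eigenvalues of $Db(x_*)$ have negative real part.}
\end{equation}
Under \eqref{E:S}, let $\Ball_r$ be the closed ball of radius $r$ about $x_*$. We call $r>0$ \emph{admissible} if $\Ball_r$ lies in the basin of attraction of $x_*$. All small $r$ are admissible.

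\subsection{Main Results}

\begin{theorem}[Central Limit Theorem Type Result]\label{T:global}
Let Assumptions \ref{A:reg}, \ref{A:conf} and condition \eqref{E:S} hold, and suppose that $\phi_t(y)\to x_*$ for every $y\in\BR^n$. Then, for every $p\ge1$ and all small $\eps,\delta$,
\begin{equation}\label{E:rate}
\Err_p\le C\eps(\eps+\delta),\qquad
\sup_{t\ge0}\|X_t-x_t-\eps G_t-\delta\ell_t\|_p\le C(\eps^2+\delta^2).
\end{equation}
In particular, in Regimes 1 and 2,
\begin{equation}\label{E:rateZ}
\sup_{t\ge0}\|Z^{\eps,\delta}_t-Z_t\|_p\le C\big(\eps+|\delta/\eps-\cc|\big).
\end{equation}
\end{theorem}

The hypotheses of \cite[Theorem 2.6]{DS} imply those of Theorem \ref{T:global}, because \eqref{E:contr} gives $b'\le-\lambda/2$.

We now allow other attractors. Under Assumption \ref{A:ell}, the chain $(X_{k\delta})_{k\ge0}$ has a unique invariant law $\mu=\mu^{\eps,\delta}$ (Lemma \ref{L:tail}). Under \eqref{E:S} we put $m_r\triangleq\mu(\BR^n\setminus\Ball_r)$.

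\begin{theorem}[Necessary and Sufficient Condition]\label{T:iff}
Let Assumptions \ref{A:reg}, \ref{A:conf}, \ref{A:ell} hold, let $p\ge1$, and let $\eps,\delta$ be small.
\begin{enumerate}
\item[(i)] If \eqref{E:S} fails, then $\Err_p=\infty$, and $\sup_t\|Z^{\eps,\delta}_t-Z_t\|_p=\infty$ for every value of $\cc$.
\item[(ii)] If \eqref{E:S} holds and $r$ is admissible, then
\begin{equation}\label{E:two}
c\,m_r^{1/p}-\ee\le\Err_p\le C\big[\eps(\eps+\delta)+m_r^{1/p}\big].
\end{equation}
\end{enumerate}
Hence, for any $\delta_\eps\to0$, the uniform {\sc clt} holds in $L^p$ if and only if \eqref{E:S} holds and $m_r=o(\eps^p)$. In Regimes 1 and 2 this is also equivalent to $\sup_t\|Z_t^{\eps,\delta}-Z_t\|_p\to0$. Under \eqref{E:S}, the uniform {\sc lln} holds if and only if $m_r\to0$.
\end{theorem}

The remaining two theorems estimate $m_r$ in terms of the coefficients. We recall some notions from \cite[Chapter 6]{FW}. The action of an absolutely continuous path is
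\[
\mathcal I(\varphi)\triangleq\frac12\int\big|a(\varphi_s)^{-1/2}(\dot\varphi_s-b(\varphi_s))\big|^2ds,
\]
and it is infinite for other paths. Let $\mathcal V(y,z)$ be its infimum over paths of any duration from $y$ to $z$. Two points are equivalent if $\mathcal V(y,z)=\mathcal V(z,y)=0$. Given equivalence classes $\mathscr K_1,\dots,\mathscr K_l$, let $\mathcal V_{ij}$ be the value of $\mathcal V$ on $\mathscr K_i\times\mathscr K_j$. The \emph{energy} $\mathcal W_i$ is the minimum of $\sum_{(j\to k)}\mathcal V_{jk}$ over the spanning trees on $\{1,\dots,l\}$ whose edges point towards the root $i$.

\begin{theorem}[Several Attractors]\label{T:FW}
Let Assumptions \ref{A:reg}, \ref{A:conf}, \ref{A:ell} and \eqref{E:S} hold, and let $r$ be admissible. Suppose that every $\omega$-limit set of the flow lies in one of finitely many distinct compact classes $\mathscr K_1=\{x_*\},\mathscr K_2,\dots,\mathscr K_l$, each of which contains such a set.
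\begin{enumerate}
\item[(i)] If $\mathcal W_1<\mathcal W_i$ for all $i\ge2$, then $m_r\le\ee$, and all conclusions of Theorem \ref{T:global} hold.
\item[(ii)] If $\mathcal W_1>\mathcal W_i$ for some $i$, then $m_r\ge1-\ee$, and the uniform {\sc lln} fails for every $\delta_\eps\to0$.
\end{enumerate}
\end{theorem}

For $n=1$, define the corrected potential
\[
V^\delta\triangleq V_0+\delta V_1,\qquad
V_0(x)\triangleq-\int_{x_*}^x\frac{2b(z)}{a(z)}\,dz,\qquad
V_1(x)\triangleq-\int_{x_*}^x\frac{b(z)B(z)}{a(z)}\,dz .
\]
In the model of \cite{DS}, $b=f+\kappa$ and $B=\kappa'$.

\begin{theorem}[Explicit Criterion in Dimension One]\label{T:scalar}
Let $n=1$, and let Assumptions \ref{A:reg}, \ref{A:conf}, \ref{A:ell} and \eqref{E:S} hold. Let $r$ be admissible, choose $R>r$ so that all zeros of $b$ lie in $(x_*-R,x_*+R)$, and put
\[
\mathscr Q\triangleq\frac1\eps\int_{r\le|x-x_*|\le R}e^{-V^\delta(x)/\eps^2}dx .
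\]
Then, for all small $\eps,\delta$,
\begin{equation}\label{E:mass}
c\,e^{-C\delta^2/\eps^2}\min\{1,\mathscr Q\}-\ee\le m_r\le Ce^{C\delta^2/\eps^2}\mathscr Q+\ee .
\end{equation}
Suppose now that $\delta=O(\eps)$. Then the uniform {\sc clt} holds in $L^p$ if and only if $\mathscr Q=o(\eps^p)$, and the uniform {\sc lln} holds if and only if $\mathscr Q\to0$. If all zeros of $b$ are simple, the first condition is equivalent to
\begin{equation}\label{E:test}
\frac{V_0(z)+\delta V_1(z)}{\eps^2}-p\log\frac1\eps\longrightarrow+\infty
\quad\text{for every stable zero $z\ne x_*$ of $b$,}
\end{equation}
and the second is equivalent to \eqref{E:test} with $p=0$.
\end{theorem}

\begin{remark}[Interpretation]
In Regime 2, \eqref{E:test} says that each competing well $z$ has either $V_0(z)>0$, or $V_0(z)=0$ and $V_1(z)>0$. The rate \eqref{E:rateZ} then holds for all $p$. The function $V_1$ depends on which part of the drift is sampled. Two systems with the same closed loop and the same noise can therefore behave differently.
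\end{remark}

\subsection{An application of Theorem \ref{T:scalar}}
Consider the scalar system
\begin{equation}\label{E:well}
dX_t=\big(X_t-X_t^3+\cos X_t-\cos X_{\pi(t)}\big)\,dt+\eps\,dW_t .
\end{equation}
Its closed loop $b(x)=x-x^3$ is the symmetric double well. Put
\[
v\triangleq\int_{-1}^1(x-x^3)\sin x\,dx=8\sin1-12\cos1>0 .
\]

\begin{corollary}\label{C:well}
Let $\delta=O(\eps)$ in \eqref{E:well}. If $x_0<0$, the uniform {\sc lln} fails. If $x_0>0$, the uniform {\sc lln} holds if and only if $\delta/\eps^2\to\infty$, and the uniform {\sc clt} holds in $L^p$ if and only if
\[
v\delta/\eps^2-p\log(1/\eps)\to\infty .
\]
For $\delta=\vartheta\eps^2\log(1/\eps)$, the last condition is $p<v\vartheta$.
\end{corollary}

\begin{proof}
All three assumptions hold, and $B(x)=\sin x$. If $x_0>0$, then $x_*=1$, $V_0(-1)=0$ and $V_1(-1)=v$. If $x_0<0$, then $x_*=-1$, $V_0(1)=0$ and $V_1(1)=-v$. Now apply \eqref{E:test}.
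\end{proof}

\subsection{Examples}
Examples 2, 3 and 4 of \cite{DS} lie outside the hypotheses of that paper and were studied there by simulation. Theorem \ref{T:global} covers all three, for every $x_0$.

In Example 2, $F(x,y)=x-x^3-(1+e^{-y})^{-1}$. Here $b<0$ on $[-1,\infty)$, since $x-x^3\le0$ on $[-1,0]$ and $x-x^3<1/2$ on $[0,\infty)$. Also $b'<0$ on $(-\infty,-1]$. So $b$ has one zero, which is linearly stable and attracts every trajectory. In Examples 3 and 4 the feedback is unbounded, but $F$ is globally Lipschitz and $\sup b'<0$.

The next example satisfies all the hypotheses of \cite{DS}. It shows that our rate is optimal even in the contractive class.

\begin{proposition}\label{P:sharp}
Let $n=d=1$, $F(x,y)=-3x+\sin y$, $\sigma(x)=2+\sin x$ and $x_0=0$. Then $\Err_p\asymp\eps(\eps+\delta)$ for every $p\ge1$ and all small $\eps,\delta$. In Regimes 1 and 2, $\sup_t\|Z^{\eps,\delta}_t-Z_t\|_p\asymp\eps$.
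\end{proposition}

\section{{\sc clt} Type Result: Proof of Theorem \ref{T:global}}\label{S:global}
The proof rests on two a priori lemmas, proved in Section \ref{S:support}, and two propositions, proved in Section \ref{SS:local}. None of the four requires global attraction. Let $M_t\triangleq\eps\int_0^t\sigma(X_s)\,dW_s$. Since $\sigma$ is bounded, the exponential martingale inequality gives
\begin{equation}\label{E:exp}
\BP\Big(\sup_{s\le u\le s+h}|M_u-M_s|\ge\rho\Big)\le2n\exp\Big(-\frac{c\rho^2}{\eps^2h}\Big).
\end{equation}

\begin{lemma}\label{L:tail}
The paths $x_t$ and $x^\delta_t$ are bounded uniformly in $t$ and small $\delta$. There are $\theta,c,C>0$ such that the following hold for small $\eps,\delta$ and all $y\in\BR^n$, $t\ge0$, $R>0$.
\begin{enumerate}
\item[(a)] $\BP_y(|X_t|\ge R)\le\exp\{-\theta(R^2-e^{-ct}|y|^2-C)/\eps^2\}$.
\item[(b)] $\BP_y(\sup_{s\le t}|X_s|\ge R)\le\exp\{-\theta(R^2/2-|y|^2-Ct)/\eps^2\}$.
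\item[(c)] Under Assumption \ref{A:ell}, the chain $(X_{k\delta})$ has a unique invariant law $\mu$, to which it converges in total variation from every point. Moreover, $\mu(|x|\ge R)\le\exp\{-\theta(R^2-C)/\eps^2\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L:finite}
Let $d\bar X_t=b(\bar X_t)dt+\eps\sigma(\bar X_t)dW_t$ with $\bar X_0=X_0$. Fix $R,\bar t,\rho,N>0$. For small $\eps,\delta$, uniformly in $|y|\le R$,
\begin{enumerate}
\item[(a)] $\BP_y(\sup_{t\le\bar t}|X_t-\phi_t(y)|\ge\rho)\le\ee$;
\item[(b)] $\BP_y(\sup_{t\le\bar t}|X_t-X_{\pi(t)}|\ge\rho)\le e^{-N/\eps^2}$;
\item[(c)] $\BP_y(\sup_{t\le\bar t}|X_t-\bar X_t|\ge\rho)\le e^{-N/\eps^2}$.
\end{enumerate}
\end{lemma}

Assume \eqref{E:S} for the rest of this section. The flow converges to $x_*$ uniformly on each compact subset $\mathcal K$ of the basin. By Lemma \ref{L:finite}(a), for every $r>0$ and every sufficiently large fixed $\bar t$,
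\begin{equation}\label{E:attract}
\BP_y(X_s\notin\Ball_r)\le\ee,\qquad y\in\mathcal K,\quad s\in[\bar t,\bar t+1].
\end{equation}

Let $\Phi(t,s)$ be the transition matrix of $\dot z=Db(x_t)z$. Since $Db(x_t)$ converges to a stable matrix, $|\Phi(t,s)|\le Ce^{-c(t-s)}$ for $t\ge s$. In particular, $\ell_t$, $\dot\ell_t$ and the covariance of $G_t$ are bounded. Fix $T_0\ge1$ such that $|\Phi(s+u,s)|\le1/4$ and $|e^{uDb(x_*)}|\le1/4$ for all $s\ge0$ and $u\ge T_0$. We cut time into blocks $[t_j,t_{j+1}]$, where
\[
T\triangleq\delta\lceil T_0/\delta\rceil,\qquad t_j\triangleq jT,
\]
and we put $J\triangleq\lceil\eps^{-2}\rceil$.

\begin{proposition}\label{P:det}
Under \eqref{E:S}, $\sup_{t\ge0}|x^\delta_t-x_t-\delta\ell_t|\le C\delta^2$.
\end{proposition}

\begin{proposition}\label{P:reduce}
Under \eqref{E:S}, there is an admissible radius $r_0$ such that, for every $p\ge1$,
\begin{equation}\label{E:reduce}
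\Err_p\le C\big[\eps(\eps+\delta)+\Theta^{1/p}\big],\qquad\text{where }\ \Theta\triangleq\sup_{j\ge0}\BP(|X_{t_j}-x_{t_j}|>r_0).
\end{equation}
Conversely, $\sup_t\BP(|X_t-x_t|>r)\le C\Err_p^p+\ee$ for each fixed $r>0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:global}]
By Lemma \ref{L:tail}(a), there is $R$ with $\sup_t\BP(|X_t|>R)\le\ee$. Apply \eqref{E:attract} to $\mathcal K=\{|y|\le R\}$ and $r=r_0/2$, with $\bar t$ so large that $x_t\in\Ball_{r_0/2}$ for $t\ge\bar t$. For $t\ge\bar t$, the Markov property at time $\pi(t-\bar t)$ gives $\BP(|X_t-x_t|>r_0)\le\ee$. For $t\le\bar t$ the same bound is Lemma \ref{L:finite}(a). Hence $\Theta\le\ee$. Propositions \ref{P:det} and \ref{P:reduce} now give \eqref{E:rate}, and \eqref{E:decomp} gives \eqref{E:rateZ}.
\end{proof}

\subsection{Proof of Propositions \ref{P:det} and \ref{P:reduce}}\label{SS:local}
Write $A_s=A(x_s)$ and $B_s=B(x_s)$. For a continuous path $w$, let $[w]_j\triangleq\sup_{t_j\le t\le t_{j+1}}|w_t-w_{t_j}|$. The next two lemmas are pathwise. They also apply when the reference path $x_t$ is replaced by the constant path $x_*$, and we choose their constants to serve both cases.

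\begin{lemma}\label{L:block}
There are $\eta\in(0,1]$ and $\Lambda\ge1$ with the following property for small $\delta$. Let $t'\in[t_j,t_{j+1}]$, and let the continuous paths $U,w$ satisfy on $[t_j,t']$
\begin{equation}\label{E:U}
dU_s=(A_sU_s+B_sU_{\pi(s)}+u_s)\,ds+dw_s,\qquad|u_s|\le\eta(|U_s|+|U_{\pi(s)}|).
\end{equation}
Then $\sup_{[t_j,t']}|U|\le\Lambda(|U_{t_j}|+[w]_j)$. If $t'=t_{j+1}$, then $|U_{t_{j+1}}|\le\frac12|U_{t_j}|+\Lambda[w]_j$.
\end{lemma}

\begin{proof}
Let $U^*=\sup_{[t_j,t']}|U|$. Since $\pi(s)\ge t_j$ on the block, Gronwall's inequality gives $U^*\le C(|U_{t_j}|+[w]_j)$, with $C$ independent of $\eta\le1$. Also $|U_s-U_{\pi(s)}|\le C\delta U^*+2[w]_j$. Therefore
\[
\Big|U_t-U_{t_j}-\int_{t_j}^tDb(x_s)U_s\,ds\Big|\le C(\delta+\eta)U^*+C[w]_j .
\]
By Gronwall's inequality again, $|U_t-\Phi(t,t_j)U_{t_j}|\le C(\delta+\eta)|U_{t_j}|+C[w]_j$. Take $\eta$ and $\delta$ so small that $C(\delta+\eta)\le1/4$.
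\end{proof}

If \eqref{E:U} holds on $[t_i,t]$ with $t\in[t_j,t_{j+1}]$, iteration gives
\begin{equation}\label{E:iterate}
|U_t|\le C\Big(2^{i-j}|U_{t_i}|+\sum_{l=i}^j2^{l-j}[w]_l\Big).
\end{equation}
Suppose that two paths $\xi,\zeta$ are within distance $\varrho\le1$ of the reference path at the times $s$ and $\pi(s)$, and let $U=\xi-\zeta$. By Assumption \ref{A:reg},
\begin{equation}\label{E:Taylor}
\big|F(\xi_s,\xi_{\pi(s)})-F(\zeta_s,\zeta_{\pi(s)})-A_sU_s-B_sU_{\pi(s)}\big|\le C_1(\delta+\varrho)(|U_s|+|U_{\pi(s)}|).
\end{equation}
Fix an admissible $\varrho_0\le1$ with $2C_1\varrho_0\le\eta$. Take $\delta\le\varrho_0$, and set $r_0\triangleq\varrho_0/(3\Lambda)$.

\begin{lemma}\label{L:tube}
Fix $r\in(0,r_0]$, let $\delta$ be small, and let $X$ start from any point. If $|X_{t_j}-x_{t_j}|\le r$ and $[M]_j\le r/(4\Lambda)$, then $|X_t-x_t|<\varrho_0$ on $[t_j,t_{j+1}]$ and $|X_{t_{j+1}}-x_{t_{j+1}}|\le r$.
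\end{lemma}

\begin{proof}
By \eqref{E:Taylor}, $U=X-x$ satisfies \eqref{E:U} until $|U|$ reaches $\varrho_0$, with
\[
dw_s=dM_s+\big(F(x_s,x_{\pi(s)})-b(x_s)\big)ds,\qquad[w]_j\le[M]_j+C\delta\le r/(2\Lambda).
\]
Until then, Lemma \ref{L:block} gives $|U|\le\Lambda r+r/2<\varrho_0$. So the level $\varrho_0$ is not reached, and the second bound of Lemma \ref{L:block} finishes the proof.
\end{proof}

By \eqref{E:exp}, the condition on $[M]_j$ holds on any given $J+1$ consecutive blocks, outside an event of probability at most $\ee$.

\begin{proof}[Proof of Proposition \ref{P:det}]
Lemma \ref{L:tube} with $\eps=0$ shows that $|x^\delta_t-x_t|<\varrho_0$ for all $t$. In its proof we then have $[w]_j\le C\delta$, so \eqref{E:iterate} gives $|x_t^\delta-x_t|\le C\delta$. Let $U=x^\delta-x-\delta\ell$. We use \eqref{E:Taylor} with $\varrho=C\delta$, the bound $|\ell_s-\ell_{\pi(s)}|\le C\delta$, and
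\[
F(x_s,x_{\pi(s)})-b(x_s)=-(s-\pi(s))B_sb(x_s)+O(\delta^2).
\]
Together with \eqref{E:lin}, these give
\[
\dot U_s=A_sU_s+B_sU_{\pi(s)}+\Big(\frac\delta2-(s-\pi(s))\Big)B_sb(x_s)+O(\delta^2).
\]
The factor in large parentheses has mean zero on each sampling interval, and $s\mapsto B_sb(x_s)$ is bounded and Lipschitz. So the last two terms integrate to $O(\delta^3)$ over a full sampling interval and to $O(\delta^2)$ over part of one. Their primitive $w$ has $[w]_j\le C\delta^2$, and \eqref{E:iterate} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:reduce}]
Put $Y=X-x^\delta$ and $U=Y-\eps G$. Fix $t\in[t_k,t_{k+1}]$, and let
\[
i=\max\{k-J,0\},\qquad\tau=\inf\{s\ge t_i:|X_s-x_s|\ge\varrho_0\}.
\]
Lemma \ref{L:tube} gives $\BP(\tau\le t)\le\Theta+\ee$. By Lemma \ref{L:tail}(a) and the Gaussian tail of $G_t$, there is a fixed $R$ with $\BE[|U_t|^p;|U_t|>R]\le\ee$ for all $t$. Hence
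\begin{equation}\label{E:bad}
\BE[|U_t|^p;\tau\le t]\le C\Theta+\ee .
\end{equation}

For $i\le j\le k$, let $Y_j^*$ be the supremum of $|Y_s|\ind_{\{s<\tau\}}$ over $[t_j,t_{j+1}]$. Set $e_j=2^{i-j}$ if $i>0$, and $e_j=0$ if $i=0$. On $[t_i,\tau)$ the path $Y$ satisfies \eqref{E:U} with $w=M$. Thus \eqref{E:iterate} and the Burkholder--Davis--Gundy inequality give
\begin{equation}\label{E:Ystar}
\|Y_j^*\|_{2p}\le C(\eps+e_j).
\end{equation}
On the same interval, $U$ satisfies \eqref{E:U} with $u=0$ and
\begin{equation}\label{E:w}
dw_s=\ind_{\{s<\tau\}}{\sf R}_s\,ds+\eps\ind_{\{s<\tau\}}\big(\sigma(X_s)-\sigma(x_s)\big)dW_s-\eps B_s(G_s-G_{\pi(s)})\,ds .
\end{equation}
Here ${\sf R}_s$ is the remainder in \eqref{E:Taylor} for $\xi=X$ and $\zeta=x^\delta$. On block $j$ and before $\tau$,
\[
|{\sf R}_s|\le C(\delta+Y_j^*)Y_j^*,\qquad|\sigma(X_s)-\sigma(x_s)|\le C(\delta+Y_j^*).
\]
By \eqref{E:Ystar}, the first two terms of \eqref{E:w} contribute at most $C[\eps(\eps+\delta)+e_j]$ to $\|[w]_j\|_p$.

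In the third term we use cancellation between sampling intervals. Let $\bar M_s=\int_0^s\sigma(x_u)dW_u$. Then $G_s-G_{\pi(s)}$ differs from $\bar M_s-\bar M_{\pi(s)}$ by $O(\delta)$ in $L^p$. The integrals of $B_s(\bar M_s-\bar M_{\pi(s)})$ over the $T/\delta$ sampling intervals of a block are independent centered Gaussian vectors, each with second moment $O(\delta^3)$. By Doob's inequality, the maximum of their partial sums is $O(\delta)$ in every $L^p$. An incomplete interval adds at most $C\delta[\bar M]_j$. So the third term contributes $O(\eps\delta)$, and
\[
\|[w]_j\|_p\le C[\eps(\eps+\delta)+e_j].
\]

We have $U_{t_i}=0$ if $i=0$, and $\|U_{t_i}\|_p\le C$ in all cases. Hence \eqref{E:iterate} yields
\[
\|U_t\ind_{\{\tau>t\}}\|_p\le C\eps(\eps+\delta)+C(J+1)2^{-J}\le C\eps(\eps+\delta).
\]
Together with \eqref{E:bad}, this proves \eqref{E:reduce}.

For the converse, $|x_t^\delta-x_t|\le r/3$ when $\delta$ is small. So $|X_t-x_t|>r$ forces $|U_t|>r/3$ or $\eps|G_t|>r/3$. These events have probability at most $C\Err_p^p$ and $\ee$, respectively.
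\end{proof}

\section{Necessary and Sufficient Condition: Proof of Theorem \ref{T:iff}}\label{S:iff}
In this section and the next two, Assumption \ref{A:ell} holds. Under \eqref{E:S}, start the process from $\mu$ and apply \eqref{E:attract} at a sampling time, with $\mathcal K=\Ball_{r'}$. This gives $m_r\le m_{r'}+\ee$. By symmetry,
\begin{equation}\label{E:radius}
|m_r-m_{r'}|\le\ee\qquad\text{for any two admissible radii }r,r'.
\end{equation}
The new ingredient is that the process forgets its position within the well long before it escapes.

\begin{lemma}\label{L:couple}
Under \eqref{E:S}, for all $y,y'\in\Ball_{r_0}$ and $j\ge J+1$, the laws of $X_{t_j}$ under $\BP_y$ and $\BP_{y'}$ are within $\ee$ in total variation.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:iff}]
(i) Suppose that one of the two suprema is finite. By Lemma \ref{L:tail}, $X_t$, $x_t$ and $x^\delta_t$ are bounded in $L^p$. So one of the Gaussian processes $G$, $Z$ is bounded in $L^p$, and their common covariance $\Sigma_t$ is bounded. It solves
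\[
\dot\Sigma_t=Db(x_t)\Sigma_t+\Sigma_tDb(x_t)^\top+a(x_t),\qquad\Sigma_0=0.
\]
Since $x_t$ is bounded, $Db(x_t)$ is bounded and $a(x_t)\ge cI$. Hence $cI\le\Sigma_s\le CI$ for $s\ge1$.

Let $\Phi$ again be the transition matrix of $\dot z=Db(x_t)z$. Fix $t\ge1$ and a vector $z$, and put $z_s=\Phi(t,s)^\top z$ and $q(s)=\langle z_s,\Sigma_sz_s\rangle$. Then
\[
q'(s)=\langle z_s,a(x_s)z_s\rangle\ge cq(s).
\]
It follows that $|\Phi(t,s)|\le Ce^{-c(t-s)}$ for $1\le s\le t$. Now $\dot x_t=\Phi(t,1)\dot x_1$ is integrable, so $x_t$ has a limit $x_*$. Letting $s\to\infty$ in the bound for $\Phi(s+u,s)$ gives $|e^{uDb(x_*)}|\le Ce^{-cu}$. Thus \eqref{E:S} holds.

(ii) By \eqref{E:radius}, we may take $r=r_0/2$. We claim that
\begin{equation}\label{E:stay}
\BP_y(X_{t_j}\notin\Ball_r)\le2m_r+\ee,\qquad y\in\Ball_r,\quad j\ge0 .
\end{equation}
This is trivial if $m_r\ge1/2$, so assume the contrary. For $j\le J$ it follows from Lemma \ref{L:tube} with the constant reference path. For $j\ge J+1$, let $\mu'$ be $\mu$ conditioned on $\Ball_r$. Then $\mu'\le2\mu$, and Lemma \ref{L:couple} gives
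\[
\BP_y(X_{t_j}\notin\Ball_r)\le\BP_{\mu'}(X_{t_j}\notin\Ball_r)+\ee\le2m_r+\ee .
\]

Choose $j_0$ so that $x_t\in\Ball_{r/2}$ for $t\ge j_0T_0$. By Lemma \ref{L:tube}, outside an event of probability $\ee$ we have $|X_{t_j}-x_{t_j}|\le r/2$ for all $j\le j_0$. In that case $X_{t_{j_0}}\in\Ball_r$. The Markov property and \eqref{E:stay} give $\Theta\le2m_r+\ee$, and \eqref{E:reduce} gives the upper bound in \eqref{E:two}.

For the lower bound, Lemma \ref{L:tail}(c) and the converse part of Proposition \ref{P:reduce} give
\[
m_r=\lim_{k\to\infty}\BP(X_{k\delta}\notin\Ball_r)\le\sup_t\BP(|X_t-x_t|>r/2)\le C\Err_p^p+\ee .
\]

The criterion for the uniform {\sc clt} follows from (i) and (ii). Under \eqref{E:S}, in Regimes 1 and 2, the last two terms of \eqref{E:decomp} tend to zero uniformly in $t$ by Proposition \ref{P:det}. This gives the statement about $Z^{\eps,\delta}$. Finally, under \eqref{E:S} we have $\sup_t\|X_t-x_t\|_1=\Err_1+O(\eps+\delta)$, which gives the criterion for the {\sc lln}.
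\end{proof}

\subsection{Proof of Lemma \ref{L:couple}}
By the Markov property it suffices to take $j=J+1$.

\emph{Step 1: the first $J$ blocks.} Let $X,X'$ start from $y,y'$ and be driven by the same $W$. Let $\tau$ be the first time at which one of them is at distance $\varrho_0$ from $x_*$. By Lemma \ref{L:tube}, outside an event of probability $\ee$ we have $\tau>t_J$ and $X_{t_J},X'_{t_J}\in\Ball_{r_0}$.

Before $\tau$, the difference $U=X-X'$ satisfies \eqref{E:U} for the constant reference path, with
\[
dw_s=\eps\ind_{\{s<\tau\}}(\sigma(X_s)-\sigma(X'_s))\,dW_s .
\]
Let $d_j=\|U_{t_j}\ind_{\{\tau>t_j\}}\|_2$, and let $d_j^*$ be the $L^2$ norm of the supremum of $|U_s|\ind_{\{s<\tau\}}$ over block $j$. Doob's inequality gives $\|[w]_j\|_2\le C\eps d_j^*$. By Lemma \ref{L:block},
\[
d_j^*\le\Lambda d_j+C\eps d_j^*,\qquad d_{j+1}\le\tfrac12d_j+C\eps d^*_j .
\]
For small $\eps$ we get $d_{j+1}\le\frac34d_j$, so $d_J\le\ee$.

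\emph{Step 2: the last block.} It remains to prove, for $z,z'\in\Ball_{r_0}$, that
\begin{equation}\label{E:TV}
\|\BP_z(X_T\in\cdot)-\BP_{z'}(X_T\in\cdot)\|_{\rm TV}\le C|z-z'|/\eps+\ee .
\end{equation}
Indeed, averaging \eqref{E:TV} over $(z,z')=(X_{t_J},X'_{t_J})$ then gives the bound $Cd_J/\eps+\ee$, which is of the form $\ee$.

Compose each argument of $F$ and $\sigma$ with the projection onto $\Ball_1$. By Lemma \ref{L:tube}, this changes the two laws by at most $\ee$. We may therefore assume that the coefficients are bounded and Lipschitz, and that $a^{-1}$ is bounded.

Let $X$ start from $z$. Let $X'$ start from $z'$ and solve the same equation on $[0,T)$ with the extra drift $K(X_s-X'_s)/(T-s)$. The function $q(s)=\BE|X_s-X_s'|^2$ satisfies
\[
q'(s)\le-\frac{2K}{T-s}q(s)+Cq(s)+C\sqrt{q(s)q(\pi(s))},
\]
with $C$ independent of $K$. Gronwall's inequality gives $q\le C|z-z'|^2$. For a large fixed $K$, Young's inequality gives
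\[
\frac{d}{ds}\frac{q(s)}{T-s}\le\frac{(2+CT-2K)\,q(s)}{(T-s)^2}+Cq(\pi(s))\le-\frac{q(s)}{(T-s)^2}+C|z-z'|^2 .
\]
Hence $\BE\int_0^T|X_s-X'_s|^2(T-s)^{-2}ds\le C|z-z'|^2$. Since this integral is finite almost surely, $X'$ extends continuously to time $T$ and $X'_T=X_T$.

The extra drift equals $\eps\sigma(X_s')g_s$, where
\[
g_s=\frac{K\,(\sigma^\top a^{-1})(X'_s)\,(X_s-X'_s)}{\eps(T-s)},\qquad
\mathsf g\triangleq\BE\int_0^T|g_s|^2ds\le\frac{C|z-z'|^2}{\eps^2}.
\]
Switch it off when $\int_0^s|g_u|^2du$ reaches $1$, and call the resulting process $X''$. Then $\BP(X''_T\ne X_T)\le\mathsf g$. By Girsanov's theorem, $X''$ solves the equation without extra drift under a measure $\mathbb Q$, and the relative entropy of $\BP$ with respect to $\mathbb Q$ is at most $\mathsf g/2$. By Pinsker's inequality, the distance between the two laws is at most $\min\{1,\mathsf g+\sqrt{\mathsf g}\}\le2\sqrt{\mathsf g}$. This proves \eqref{E:TV}.\qed

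\section{Several Attractors: Proof of Theorem \ref{T:FW}}\label{S:FW}
On a compact set, a segment run at unit speed has action at most $C$ times its length. So $\mathcal V$ is finite and continuous. Fix $\gamma\in(0,1)$, and let $E_i$ be the closed $\rho$-neighborhood of $\mathscr K_i$. Choose $\rho\le r$ so small that the $E_i$ are disjoint, that $|\mathcal V-\mathcal V_{ij}|\le\gamma/2$ on $E_i\times E_j$, and that trajectories from $E_1$ stay in $\Ball_{r/2}$. Put
\[
h=\delta\lceil1/\delta\rceil,\qquad\xi_k=X_{kh},\qquad
\tau=\min\Big\{k\ge1:\xi_k\in\bigcup_iE_i\Big\},\qquad
q_{ij}=e^{-\mathcal V_{ij}/\eps^2},\qquad\Gamma=e^{\gamma/\eps^2}.
\]

\begin{lemma}\label{L:FW}
The following hold for small $\eps,\delta$, with integers $k_0,k_1$ independent of $\eps,\delta$.
\begin{enumerate}
\item[(a)] There is $k_0$ such that $\BP_y(\xi_{k_0}\in E_j)\ge\Gamma^{-1}q_{ij}$ for all $i,j$ and $y\in E_i$.
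\item[(b)] For each fixed $k$, $\BP_y(\xi_{k'}\in E_j\text{ for some }k'\le k)\le\Gamma q_{ij}$ for all $i,j$ and $y\in E_i$.
\item[(c)] For each $N>0$ there is $k_1$ such that $\BP_\mu(\tau>k_1)\le e^{-N/\eps^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:FW}]
Take $N=2\max_{i,j}\mathcal V_{ij}+1$ in (c), and write $\mu_i=\mu(E_i)$. For a nonempty proper subset $I$ of $\{1,\dots,l\}$, put
\[
E_I=\bigcup_{i\in I}E_i,\qquad
\Psi(I)=\sum_{i\in I,\,j\notin I}\mu_iq_{ij},\qquad
\Pi(I)=\BP_\mu(\xi_0\in E_I,\ \tau<\infty,\ \xi_\tau\in E_{I^c}).
\]
By (c) and stationarity, $k_1\sum_i\mu_i\ge1/2$. By (a), every $\mu_j$ is then at least $c\Gamma^{-1}\min_{i,k}q_{ik}$. Hence $\Psi(I)\ge e^{-N/\eps^2}$ for every $I$.

Along any path, passages from $E_I$ to $E_{I^c}$ alternate with passages in the other direction. Their stationary rates are therefore equal, that is, $\Pi(I)=\Pi(I^c)$. Using (a), (b) and (c), we get
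\[
\Gamma^{-1}\Psi(I)\le\BP_\mu(\xi_0\in E_I,\ \xi_{k_0}\in E_{I^c})\le k_0\Pi(I)=k_0\Pi(I^c)\le k_0\big(\Gamma\Psi(I^c)+e^{-N/\eps^2}\big).
\]
Thus
\begin{equation}\label{E:cut}
\Psi(I)\le2k_0\Gamma^2\,\Psi(I^c).
\end{equation}

Let $w_i$ be the sum of $\prod_{(j\to k)}q_{jk}$ over the spanning trees rooted at $i$. Then $w_i\asymp e^{-\mathcal W_i/\eps^2}$. The Markov chain tree theorem \cite[Chapter 6, Lemma 3.1]{FW} states that $(w_i)$ is invariant for the jump rates $q_{ij}$. Consequently,
\[
\sum_{i\in I,\,j\notin I}w_iq_{ij}=\sum_{i\in I,\,j\notin I}w_jq_{ji}.
\]
Arrange the ratios $\mu_i/w_i$ in decreasing order, and let $I$ consist of the indices of the first $k$ of them. The last identity and \eqref{E:cut} show that the $k$th ratio is at most $2k_0\Gamma^2$ times the next one. So any two ratios differ by a factor of at most $C\Gamma^{2l}$. Since $\mu_j\le1$ for all $j$,
\[
\mu_i\le C\exp\big\{-\big(\mathcal W_i-\min_j\mathcal W_j-2l\gamma\big)/\eps^2\big\}.
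\]
For $\gamma$ small, this gives $\mu_i\le\ee$ whenever $\mathcal W_i$ is not minimal.

In case (ii), $\mu(\Ball_\rho)=\mu_1\le\ee$, so $m_r\ge1-\ee$ by \eqref{E:radius}. In case (i), write $m_r=\BP_\mu(\xi_{k_1}\notin\Ball_r)$ and split according to the visit at time $\tau$:
\[
m_r\le\BP_\mu(\tau>k_1)+k_1\sum_{i\ge2}\mu_i+k_1\sup_{y\in E_1}\BP_y(X\text{ leaves }\Ball_r\text{ by time }2k_1).
\]
The last term is at most $\ee$ by Lemma \ref{L:finite}(a), so $m_r\le\ee$. The remaining assertions follow from Theorem \ref{T:iff} and Proposition \ref{P:det}.
\end{proof}

\subsection{Proof of Lemma \ref{L:FW}}
We use the Freidlin--Wentzell theorem in the following form \cite[Theorems 5.6.7 and 5.6.12]{DZ}. If $\eps\to0$ and $\bar X_0\to y$, then $\bar X$ satisfies the large deviation principle in $C([0,\bar t];\BR^n)$, at speed $\eps^{-2}$, with good rate function $\mathcal I$ on paths starting at $y$. It is stated there for bounded Lipschitz coefficients. It extends to ours by truncation, in view of Lemmas \ref{L:tail}(b) and \ref{L:finite}(c).

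By Lemma \ref{L:finite}(c), $X$ and $\bar X$ are exponentially equivalent along every sequence $(\eps,\delta,X_0)\to(0,0,y)$. So $X$ satisfies the same principle \cite[Theorem 4.2.13]{DZ}. Arguing along convergent sequences of initial points, we obtain the lower bound for an open set, and the upper bound for a closed set, uniformly over $y\in E_i$, each with the least favorable value of the rate.

(a) Pick $z_j$ in an $\omega$-limit set contained in $\mathscr K_j$. Every $y\in E_i$ can be joined to $z_j$ by a path of action at most $\mathcal V_{ij}+3\gamma/4$. Since $E_i$ is compact and short segments have small action, the durations can be bounded by one integer $k_0$. Continue each path along the flow. This costs nothing and keeps it in $\mathscr K_j$. Now apply the lower bound to the open set of paths that lie in the interior of $E_j$ throughout $[k_0,k_0+1]$. For small $\delta$ this interval contains $k_0h$.

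(b) The set of paths that meet $E_j$ during $[0,2k]$ is closed. Each such path that starts in $E_i$ has action at least $\mathcal V_{ij}-\gamma/2$. Apply the upper bound.

(c) By Lemma \ref{L:tail}(c), choose $R$ with $\mu(|x|>R)\le e^{-2N/\eps^2}$. Each trajectory from $\{|y|\le R\}$ is at distance less than $\rho/2$ from $\bigcup_i\mathscr K_i$ at some positive integer time. By compactness, this time can be bounded by some $k_2$. Lemma \ref{L:finite}(a) then gives $\BP_y(\tau>k_2)\le Ce^{-c/\eps^2}$ for $|y|\le R$. By the Markov property and stationarity,
\[
\BP_\mu(\tau>kk_2)\le\big(Ce^{-c/\eps^2}\big)^k+ke^{-2N/\eps^2}.
\]
Take $k>2N/c$ and $k_1=kk_2$.\qed

\section{Explicit Criterion: Proof of Theorem \ref{T:scalar}}\label{S:scalar}
Let $n=1$ and $\nu(dx)\triangleq e^{-V^\delta(x)/\eps^2}dx$. For an interval $I$, let $I^\rho$ be its closed $\rho$-neighborhood. The main step compares the weights that $\mu$ and $\nu$ give to two separated intervals.

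\begin{proposition}\label{P:compare}
Let $I_1,I_2$ be compact intervals of positive length, and let $\rho>0$ be such that $I_1^\rho\cap I_2^\rho=\emptyset$. For small $\eps,\delta$,
\[
\mu(I_1)\,\nu(I_2)\le Ce^{C\delta^2/\eps^2}\mu(I_2^\rho)\,\nu(I_1^\rho)+\ee .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:scalar}]
We have $(V^\delta)'=(1+\delta B/2)V_0'$. On a fixed compact set, the first factor lies in $[1/2,2]$ for small $\delta$. Since $r$ is admissible and $b'(x_*)<0$, it follows that $V^\delta(x)\asymp(x-x_*)^2$ on $\Ball_r$. Hence
\[
\nu(\Ball_{r/4})\asymp\nu(\Ball_{r/2})\asymp\eps,\qquad\nu(\Ball_r\setminus\Ball_{r/2})\le\ee .
\]
We apply Proposition \ref{P:compare} with $\rho=r/4$.

For the upper bound, choose $R_1>R$ with $\mu(\BR\setminus\Ball_{R_1})\le\ee$. Take $I_1=[x_*+r,x_*+R_1]$ and $I_2=\Ball_{r/4}$. To the right of the largest zero of $b$, the function $V^\delta$ increases on $I_1^\rho$. So the $\nu$-mass of $I_1^\rho$ beyond $x_*+R$ is at most $C$ times that of a short fixed interval ending at $x_*+R$. Therefore $\nu(I_1^\rho)\le C\eps\mathscr Q+\ee$, and the proposition gives $\mu(I_1)\le Ce^{C\delta^2/\eps^2}\mathscr Q+\ee$. The interval to the left of $x_*$ is treated in the same way.

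For the lower bound, take $I_1=\Ball_{r/4}$, and let $I_2$ be each of the two components of $\{r\le|x-x_*|\le R\}$ in turn. Adding the two inequalities and dividing by $\eps$ gives
\[
(1-m_{r/4})\,\mathscr Q\le Ce^{C\delta^2/\eps^2}m_{r/4}+\ee .
\]
So either $m_{r/4}\ge1/2$, or $m_{r/4}\ge ce^{-C\delta^2/\eps^2}\mathscr Q-\ee$. With \eqref{E:radius}, this completes the proof of \eqref{E:mass}. When $\delta=O(\eps)$, the two criteria now follow from Theorem \ref{T:iff}.

Suppose finally that the zeros of $b$ are simple, and hence finite in number. The unstable zeros cut $\Ball_R$ into intervals, each containing exactly one stable zero $z$. On such an interval, $V^\delta(x)-V^\delta(z)\asymp(x-z)^2$. Its contribution to $\mathscr Q$ is comparable to $e^{-V^\delta(z)/\eps^2}$ if $z\ne x_*$, and is at most $\ee$ if $z=x_*$. This gives \eqref{E:test}.
\end{proof}

\subsection{Proof of Proposition \ref{P:compare}}
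At time $t$, write
\[
Y=X_{\pi(t)},\qquad\Delta=X_t-Y,\qquad s=t-\pi(t),\qquad u=\delta-s .
\]
For a constant $K$, define the corrected states
\begin{equation}\label{E:corrected}
X^\pm_t\triangleq X_t-uB(Y)\Big(\Delta+\frac s2b(Y)\Big)\mp Ku\Delta^2 .
\end{equation}
The correction vanishes at both ends of each sampling interval. So $X^\pm$ is a continuous It\^o process which equals $X$ at the sampling times. Denote its drift by $b^\pm_t$ and its quadratic variation rate by $\eps^2a_t^\pm$.

\begin{lemma}\label{L:correct}
For every $R'>0$ there are $K$ and $C_2$ such that the following holds for small $\eps,\delta$, with $\chi\triangleq C_2\delta(\delta+\eps^2)$. Whenever $|X_t|,|Y|\le R'$, we have $|X^\pm_t-X_t|\le C\delta$, $c\le a_t^\pm\le C$, and
\begin{equation}\label{E:sign}
\pm\Big[b^\pm_t+\tfrac12a^\pm_t\big((V^\delta)'(X_t^\pm)\pm\chi\big)\Big]\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
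Abbreviate $X=X_t$ and $B=B(Y)$. By Assumption \ref{A:reg},
\[
F(X,Y)=b(X)-B\Delta+{\sf R},\qquad|{\sf R}|\le C_0\Delta^2,
\]
where $C_0$ depends only on $F$ and $R'$. Set $K=C_0+1$. The constants below may depend on $K$ and $R'$.

The derivative of \eqref{E:corrected} with respect to $X$ is $\mathsf j=1-uB\mp2Ku\Delta$. It\^o's formula gives $a^\pm=\mathsf j^2a(X)$ and
\[
b^\pm=B\Delta-\frac{u-s}2Bb(Y)\pm K\Delta^2+\mathsf jF(X,Y)\mp Ku\eps^2a(X).
\]
The bounds on $a^\pm$ follow, and \eqref{E:corrected} gives $|X^\pm-X|\le C(\delta|\Delta|+\delta^2)$. Insert the expansion of $F$ into $b^\pm$. The terms $B\Delta$ cancel, and $u+(u-s)/2=2u-\delta/2$. Thus
\[
b^\pm=b(X)\big[1-(2u-\delta/2)B\big]\pm K\Delta^2+{\sf R}+O(\delta|\Delta|+\delta\eps^2).
\]
The function $(V^\delta)'$ is locally Lipschitz, uniformly in $\delta$. Hence
\begin{align*}
\tfrac12a^\pm(V^\delta)'(X^\pm)&=-b(X)(1-2uB)(1+\delta B/2)+O(\delta|\Delta|+\delta^2)\\
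&=-b(X)\big[1-(2u-\delta/2)B\big]+O(\delta|\Delta|+\delta^2).
\end{align*}
Adding the last two displays gives
\[
\pm\big[b^\pm+\tfrac12a^\pm(V^\delta)'(X^\pm)\big]\ge\Delta^2-C(\delta|\Delta|+\delta^2+\delta\eps^2)\ge-C\delta(\delta+\eps^2).
\]
Since $a^\pm\ge c$, this proves \eqref{E:sign} for $C_2$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:compare}]
Use the upper sign if $I_1$ lies to the left of $I_2$, and the lower sign otherwise. Let $\mathcal H$ be the convex hull of $I_1^\rho\cup I_2^\rho$. Choose continuous functions $g_1,g_2$ with
\[
\ind_{I_1^{\rho/2}}\le g_1\le\ind_{I_1^\rho},\qquad\ind_{I_2}\le g_2\le\ind_{I_2^{\rho/2}} .
\]
Let $h=\delta\lceil1/\delta\rceil\in[1,2]$, and let $N$ be a constant to be fixed at the end. Let $\tau$ be the first time at which $|X_t|\ge R'$ or $|\Delta|\ge\rho/4$. By Lemmas \ref{L:tail}(b),(c) and \ref{L:finite}(b), we can choose $R'$ so that $\BP_\mu(\tau\le h)\le e^{-N/\eps^2}$ for small $\eps,\delta$. Apply Lemma \ref{L:correct} with this $R'$, and take $\delta$ so small that $\chi\le1$.

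Define
\[
\tilde V(x)=V^\delta(x)\pm\chi x,\qquad\tilde\nu(dx)=e^{-\tilde V(x)/\eps^2}dx,\qquad
g=\frac{g_1}{\tilde\nu(g_1)}-\frac{g_2}{\tilde\nu(g_2)} .
\]
Let $\psi$ vanish at $-\infty$ and satisfy
\[
\psi'(x)=e^{\tilde V(x)/\eps^2}\int_{-\infty}^xg\,d\tilde\nu .
\]
Then $\psi\in C^2$, its derivative is supported in $\mathcal H$, and
\[
\pm\psi'\ge0,\qquad\psi''=\eps^{-2}\tilde V'\psi'+g .
\]
Because $\chi\le1$, the function $\tilde V$ is bounded on $\mathcal H$ independently of $N$ and $R'$. So there is $C_3$, \emph{independent of $N$ and $R'$}, such that $\sup|\psi|$, $\tilde\nu(g_1)$ and $\nu(g_2)$ are at most $e^{C_3/\eps^2}$.

By \eqref{E:sign}, the drift of $\psi(X^\pm_t)$ before $\tau$ is
\[
\psi'(X^\pm_t)\big[b_t^\pm+\tfrac12a_t^\pm\tilde V'(X^\pm_t)\big]+\tfrac12\eps^2a_t^\pm g(X_t^\pm)\ge\tfrac12\eps^2a^\pm_tg(X^\pm_t).
\]
Under $\BP_\mu$, both $X^\pm_0$ and $X^\pm_h$ have law $\mu$. It\^o's formula therefore gives
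\[
\frac{\eps^2}2\,\BE_\mu\int_0^{h\wedge\tau}a^\pm_tg(X^\pm_t)\,dt
\le\BE_\mu\big[\psi(X^\pm_{h\wedge\tau})-\psi(X^\pm_h)\big]\le2e^{(C_3-N)/\eps^2}.
\]
Before $\tau$ we have $|X^\pm_t-X_{\pi(t)}|\le\rho/2$ for small $\delta$. Hence $g_1(X^\pm_t)\ge\ind_{I_1}(X_{\pi(t)})$ and $g_2(X^\pm_t)\le\ind_{I_2^\rho}(X_{\pi(t)})$. Since $X_{\pi(t)}$ has law $\mu$, we obtain
\[
\frac{\mu(I_1)-e^{-N/\eps^2}}{\tilde\nu(g_1)}\le C\,\frac{\mu(I_2^\rho)}{\tilde\nu(g_2)}+C\eps^{-2}e^{(C_3-N)/\eps^2}.
\]
Multiply by $\tilde\nu(g_1)\nu(g_2)$. On $\mathcal H$, the density $d\tilde\nu/d\nu$ lies between $e^{-C\chi/\eps^2}$ and $e^{C\chi/\eps^2}$, and $\chi/\eps^2\le C_2(\delta^2/\eps^2+1)$. Thus
\[
\mu(I_1)\nu(I_2)\le Ce^{C\delta^2/\eps^2}\mu(I_2^\rho)\nu(I_1^\rho)+C\eps^{-2}e^{(3C_3-N)/\eps^2}.
\]
The choice $N=3C_3+1$ completes the proof.
\end{proof}

\section{Proof of supporting results: Lemmas \ref{L:tail}, \ref{L:finite} and Proposition \ref{P:sharp}}\label{S:support}

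\begin{proof}[Proof of Lemma \ref{L:tail}]
Put $\lambda=\alpha+\alpha'$ and $c_0=(\alpha-\alpha')/2$. Fix $y$ and $h\in(0,\delta]$. For $0\le s\le h$ and $u=h-s$, let
\[
H(s,x)=(1-\lambda u)|x|^2+2Lu|x-y|^2+(\lambda-c_0)u|y|^2 .
\]
Then $H(0,y)=(1-c_0h)|y|^2$ and $H(h,x)=|x|^2$. For small $\delta$ we also have $H(s,x)\ge|x|^2/2$. Assumption \ref{A:conf} gives
\[
\partial_sH+\langle\nabla H,F(x,y)\rangle\le2\beta-2c_0|x|^2-c_0|y|^2+C\delta(1+|x|^2+|y|^2).
\]
Linear growth of $F$ is used here only for the term $4Lu\langle x-y,F\rangle$, which is absent if $L=0$. Since $\sigma$ is bounded, for a small fixed $\theta>0$, small $\delta$ and $\eps\le1$ we get
\[
\partial_sH+\langle\nabla H,F(x,y)\rangle+\frac{\eps^2}2\operatorname{tr}(aD^2H)+\frac\theta2|\sigma^\top\nabla H|^2\le C .
\]
So $\exp\{\theta(H(s,X_s)-Cs)/\eps^2\}$ is a nonnegative local supermartingale on $[0,h]$ under $\BP_y$, and hence a supermartingale. In particular,
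\[
\BE_ye^{\theta|X_h|^2/\eps^2}\le\exp\big\{\theta\big((1-c_0h)|y|^2+Ch\big)/\eps^2\big\}.
\]
For $\eps=0$ the same computation gives $|x^\delta_{k\delta+h}|^2\le(1-c_0h)|x^\delta_{k\delta}|^2+Ch$, so $x^\delta$ is bounded. The trajectories of the flow are bounded because $\langle x,b(x)\rangle\le\beta-2c_0|x|^2$.

(a) Let $q(t)=\theta^{-1}\eps^2\log\BE_ye^{\theta|X_t|^2/\eps^2}$. The Markov property and Jensen's inequality give $q(k\delta+h)\le(1-c_0h)q(k\delta)+Ch$. Hence $q(t)\le e^{-c_0t}|y|^2+C$, and Markov's inequality gives (a).

(b) Take $h=\delta$, and on each sampling interval use $H$ with $y=X_{\pi(t)}$. At a sampling time, the resulting process jumps down from $|X|^2$ to $(1-c_0\delta)|X|^2$. The exponential above therefore extends to a right-continuous supermartingale on $[0,\infty)$. Its maximal inequality gives (b).

(c) The chain is Feller, and it is tight by (a), so it has an invariant law. Its transition law from $y$ is the time-$\delta$ law of a nonexplosive nondegenerate diffusion with the locally Lipschitz coefficients $F(\cdot,y)$ and $\eps\sigma$. It is therefore equivalent to Lebesgue measure. Doob's theorem (see \cite{KS}) states that a chain with an invariant law and mutually equivalent transition laws converges to that law in total variation from every point. This also gives uniqueness. Letting $t=k\delta\to\infty$ in (a) gives the tail bound.
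\end{proof}

\begin{proof}[Proof of Lemma \ref{L:finite}]
We may assume $\rho\le1$. By Lemma \ref{L:tail}(b), choose $R'$ so that $|X|$ reaches $R'$ by time $\bar t$ with probability at most $e^{-2N/\eps^2}$.

(b) Before that time the drift is bounded, so it moves $X$ by at most $\rho/2$ in one sampling interval when $\delta$ is small. By \eqref{E:exp}, the probability in (b) is at most
\[
e^{-2N/\eps^2}+2n(\bar t/\delta+1)\exp\big\{-c\rho^2/(4\eps^2\delta)\big\}.
\]
This is at most $e^{-N/\eps^2}$ for small $\eps,\delta$.

(a) Suppose that $|X|<R'$, $|X_t-X_{\pi(t)}|<\rho'$ and $|M|<\rho'$ on $[0,\bar t]$. Gronwall's inequality then gives $|X_t-\phi_t(y)|\le C\rho'$, with $C$ independent of $\rho'$. Take $\rho'<\rho/C$, and use (b) and \eqref{E:exp}.

(c) We follow the argument of \cite[Lemma 5.6.18]{DZ}. Let $U=X-\bar X$, and stop at the first time that $|X|\ge R'$, $|X_t-X_{\pi(t)}|\ge\rho'$ or $|U|\ge\rho$. Until then, the drift of $U$ is at most $C(|U|+\rho')$ in norm and its diffusion coefficient is at most $C\eps|U|$, with $C$ independent of $\rho'$. By It\^o's formula, the drift of $(\rho'^2+|U|^2)^{1/\eps^2}$ is at most $C\eps^{-2}$ times this process. So the probability of stopping by time $\bar t$ with $|U|\ge\rho$ is at most $(e^{C\bar t}\rho'^2/\rho^2)^{1/\eps^2}$. Choose $\rho'$ so that this is at most $e^{-2N/\eps^2}$, and apply (b) with $\rho'$ and $2N$.
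\end{proof}

\begin{proof}[Proof of Proposition \ref{P:sharp}]
Here $x=x^\delta=\ell=0$ and $dG=-2G\,dt+2\,dW$. By \eqref{E:decomp}, the second claim follows from the first. By Theorem \ref{T:global}, it suffices to bound $\Err_1$ from below.

That theorem gives $\|X_t\|_6\le C\eps$. Hence $\|\sin X_t-X_t\|_2\le C\eps^3$ and $\|\sin X_t-\eps G_t\|_2\le C\eps(\eps+\delta)$. With $U=X-\eps G$, it follows that
\[
\Big\|U_1+\int_0^1(3U_s-U_{\pi(s)})\,ds-\eps\,\Xi\Big\|_2\le C\eps^2(\eps+\delta),
\]
where
\[
\Xi\triangleq\eps\int_0^1G_s\,dW_s-\int_0^1(G_s-G_{\pi(s)})\,ds .
\]
The two terms of $\Xi$ belong to the second and first Wiener chaos, so they are orthogonal. The stochastic integral term has $L^2$ norm $c\eps$. Since $\BE[G_sW_1]=1-e^{-2s}$ for $s\le1$,
\[
\BE\Big[W_1\int_0^1(G_s-G_{\pi(s)})\,ds\Big]=\int_0^1\big(e^{-2\pi(s)}-e^{-2s}\big)ds\ge c\delta .
\]
Therefore $\|\Xi\|_2\ge c(\eps+\delta)$. The $L^1$ and $L^2$ norms are equivalent on the sum of the first two chaoses. We conclude that $5\Err_1\ge(c-C\eps)\,\eps(\eps+\delta)$.
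\end{proof}

\section*{Conclusions}
Under Assumptions \ref{A:reg} and \ref{A:conf}, contractivity is not needed for the uniform-in-time Gaussian approximation of \eqref{E:SDE}. For nondegenerate noise, its validity is determined by the linear stability of the limiting equilibrium and by the stationary mass away from it. In dimension one, with $\delta=O(\eps)$, this is an explicit condition on the coefficients and the sampling period.

Two questions are not settled here. For $n\ge2$, when $x_*$ ties with another class for the least energy, Theorem \ref{T:iff} applies but we have no formula for $m_r$. For degenerate noise, we have proved only the sufficient condition of Theorem \ref{T:global}.

\end{document}
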